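# The optimal runtime for OneMax with prior noise, for flip rates up to any constant below 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under prior noise, a string is mutated with probability $p$ before it is evaluated, each bit being flipped with probability $q$. Aishwaryaprajna and Rowe proved that the Voting algorithm solves OneMax in $O(n\ln n)$ evaluations when $q\le 1/3$ and $p<1$ is constant. We determine the best possible number of evaluations, up to constant factors, for all $p\in[0,1]$ and all $q$ up to any constant below $1/2$. The parameters are known to the algorithm and may depend on $n$, and the required success probability is $2/3$. The lower bound applies to every adaptive algorithm. It is matched by a one-shot algorithm, and also by an adaptive algorithm that runs in polynomial time. For constant $p,q\in(0,1)$ the optimum is $(2+o(1))n/((1-p)\log_2 n)$. We also give sharp population thresholds for the Voting algorithm itself, which works whenever $pq<1/2$.

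**Keywords:** Voting, Noise, Black box complexity

## 1. Introduction

An algorithm for *black box optimisation* learns about its objective only by submitting strings to an *oracle*, and its runtime is the number of strings submitted. For OneMax, the oracle counts the positions in which a string agrees with a hidden target. Without noise this is the classical coin weighing problem, which has complexity $\Theta(n/\ln n)$ [1,2].

With bit-wise *prior noise*, the oracle evaluates the submitted string itself with probability $1-p$. Otherwise it first flips each bit independently with probability $q$. The study of prior noise goes back to Droste [3]. For $p=1$, the $(1+1)$ EA needs super-polynomial time once $q=\omega(\ln n/n^2)$ [4]. Logarithmic offspring populations keep the runtime at $O(n\ln n)$ for $q=O(1/n)$ [5], and non-elitist populations tolerate constant $q<1/2$ at a larger polynomial cost [6].

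The *Voting algorithm* [7] takes a bit-wise majority over the winners of tournaments between random strings. The main prior noise result of Aishwaryaprajna and Rowe [8, Theorem 5] is that $O(n\ln n)$ evaluations suffice for it when $q\le1/3$ and $p<1$ is constant. They also treat two forms of partial evaluation and a deceptive oracle. No lower bounds are proved there.

Related noise models appear in work on coin weighing. Hahn-Klimroth and Kaaser [9] obtain $O(n\ln n)$ weighings when each weighed item is misread with constant probability. Li et al. [10] give upper and lower bounds for Gaussian and one-sided noise. When a small enough constant fraction of the answers is wrong, $O(n/\ln n)$ weighings still suffice [11] (see also [12]), so the order $n/\ln n$ was already available for small constant $p$. Bounded adversarial perturbations are studied in [13], and lower bounds for adaptive measurements with Gaussian noise in [14]. These results do not determine how the complexity depends on $p$ and $q$ together.

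Let $T(n,p,q)$ be the least number of evaluations with which some algorithm, knowing $p$ and $q$, finds every target with probability at least $2/3$. We prove the following.

- *The optimal runtime* (Theorem 5, our main result). For any constant $q_0<1/2$, uniformly over $0\le p\le1$ and $0\le q\le q_0$,
$$T(n,p,q)=\Theta\left(\frac{n}{(1-p)\ln n+\ln\min\{n,1/q\}}+qn\,\ln_+\min\left\{n,\frac1{(1-p)\ln n}\right\}\right),$$
where $\ln_+=\max\{0,\ln\}$ and $1/0=\infty$.
- *The leading constant* (Theorem 6). For constant $p,q\in(0,1)$, the optimum is $(2+o(1))n/((1-p)\log_2n)$. This is smaller than the bound of [8] by a factor of order $\ln^2n$.
- *The Voting algorithm* (Theorems 1–4). We find its sharp population threshold under prior noise with $pq<1/2$, and in the three further models analysed in [8].

The main difficulty is the lower bound. Unmutated evaluations give exact information, which an adaptive algorithm might use to get more out of the mutated ones. We show that an online learner can predict the oracle's answers well, however the queries are chosen, so the answers cannot carry much information. The learner and its analysis are those of the exponentiated gradient method of Kivinen and Warmuth [15]. Our upper bound uses coin weighing algorithms of Lindström [2] and Bshouty [16], and a Hadamard product design taken from Li and Wang [13].

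## 2. The Voting algorithm

We write strings as elements of $\{-1,1\}^n$. If the target is $z$, the OneMax value of $x$ is $f(x)=(n+\langle x,z\rangle)/2$. In this section and the next we take $z=(1,\dots,1)$.

**Algorithm 1:** The Voting algorithm [7].

```
Let S = (0, ..., 0);
repeat μ times
    Draw uniform random strings x and y, and evaluate both;
    Add to S the string w with the larger observed value;
end
Return the signs of the entries of S, choosing at random for zeros;
```

The algorithm uses $2\mu$ evaluations. We break tied tournaments by a fair coin. As $x$ and $y$ are exchangeable, the winner $w$ then has the same distribution as in [8]. Put
$$\beta_n=4^{-n}\binom{2n}{n}\sim\frac1{\sqrt{\pi n}}.$$

**Lemma 1.** *Without noise, $E[w_i]=\beta_n$ for all $i$, and $E[w_iw_j]=0$ for $i\ne j$.*

**Proof.** A sum of $2n$ uniform signs has mean absolute value $2n\beta_n$. Hence
$$nE[w_i]=E\max\{\langle x,z\rangle,\langle y,z\rangle\}=\tfrac12E|\langle x-y,z\rangle|=n\beta_n.$$
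The loser $w'$ has the same distribution as $-w$, and $w_iw_j+w'_iw'_j=x_ix_j+y_iy_j$ has mean zero. □

We call $\mu^*$ a *threshold* if, for every constant $c>0$, the algorithm succeeds with probability at least $1-n^{-c}$ when $\mu\ge(1+c)\mu^*$, and with probability $o(1)$ when $\mu\le(1-c)\mu^*$.

**Lemma 2.** *Suppose that $E[w_i]=\beta$ for all $i$, where $0<\beta=o(1)$, and that $E[w_iw_j]\le0$ for $i\ne j$. Then $\mu^*=2\beta^{-2}\ln n$ is a threshold.*

**Proof.** Hoeffding's inequality gives $\Pr(S_i\le0)\le e^{-\mu\beta^2/2}$. The first claim follows by a union bound, as in [8].

Now let $\mu\le(1-c)\mu^*$. A sum of $\mu$ unbiased signs lies in $[-2\sqrt\mu,0)$ with probability at least $1/8$, by Chebyshev's inequality and symmetry. Introducing the bias $\beta$ multiplies the probability of the value $u$ by $(1-\beta^2)^{\mu/2}\big(\frac{1+\beta}{1-\beta}\big)^{u/2}$. Therefore
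$$\Pr(S_i<0)\ge\frac18(1-\beta^2)^{\mu/2}\left(\frac{1-\beta}{1+\beta}\right)^{\sqrt\mu}\ge n^{-1+c-o(1)}.$$
So the number $X$ of negative entries of $S$ has $E[X]\to\infty$.

The signs $w_i$ and $w_j$ have negative covariance. Every function of a sign is affine, so $E[g(w_i)h(w_j)]\le E[g(w_i)]E[h(w_j)]$ for non-increasing $g$ and $h$. Making these two bits independent, in one tournament after another, can therefore only increase $\Pr(S_i<0,S_j<0)$. It follows that $\operatorname{Var}X\le E[X]$, and so $\Pr(X=0)\le1/E[X]=o(1)$. □

## 3. The Voting algorithm on noisy OneMax problems

### 3.1. Prior noise

**Theorem 1.** *Under prior noise with $pq<1/2$, the Voting algorithm has a threshold*
$$\mu^*\sim\frac{2\pi n\ln n}{(1-2pq)^2}.$$
*If $pq\ge1/2$, it succeeds with probability at most $1/2$ for every $\mu$.*

**Proof.** The string actually evaluated is $x'=x\circ e$, the entrywise product of $x$ with a random mask satisfying $E[e_i]=1-2pq$. Since $x$ is uniform, $x'$ is uniform and independent of $e$. The same holds for $y$, and the tournament depends only on $x'$ and $y'$.

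Thus $w$ is a noise-free winner multiplied by an independent mask. By Lemma 1, $E[w_i]=(1-2pq)\beta_n$ and $E[w_iw_j]=0$. If $pq<1/2$, apply Lemma 2. Otherwise the first bit is output correctly with probability at most $1/2$. □

### 3.2. Partial evaluation

In the *random bits* model, each evaluation counts each position independently with probability $d$. The bound in [8] is $O(n\ln n/d^2)$.

**Theorem 2.** *In the random bits model with $dn\to\infty$, there is a threshold $\mu^*\sim2\pi(2-d)\,n\ln n/d$.*

**Proof.** The observed values $F,F'$ of $x,y$ are independent $\mathrm{Bin}(n,d/2)$ variables. A bit that contributes nothing to $F$ has conditional mean $-d/(2-d)$, so $E[\langle x,z\rangle\mid F]=(2F-dn)/(2-d)$. By the central limit theorem and uniform integrability,
$$E[w_i]=\frac{E|F-F'|}{(2-d)n}\sim\sqrt{\frac{d}{\pi(2-d)n}}.$$

Fix $i\ne j$. Let $A$ and $C$ be the contributions of these two positions to $F$ and $F'$, and let $\Delta=(F-A)-(F'-C)$. The function
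$$g(u)=\Pr(\Delta+u>0)+\tfrac12\Pr(\Delta+u=0)-\tfrac12$$
is odd, and $E[w_iw_j]=2E[x_ix_jg(A-C)]$. For any function $\phi$,
$$E[x_ix_j\phi(A)]=\tfrac{d^2}{4}\big(\phi(2)-2\phi(1)+\phi(0)\big).$$
For $\phi(u)=g(u-C)$, the bracket equals $(1-C)(g(2)-2g(1))$. As $E[C]=d$, we obtain
$$E[w_iw_j]=\tfrac14d^2(1-d)\big(\Pr(\Delta=2)-\Pr(\Delta=0)\big).$$
This is at most zero by the Cauchy–Schwarz inequality, because $\Delta$ is a difference of independent identically distributed variables. Lemma 2 now applies. □

In the *random subset* model, the two strings are compared on one uniformly chosen set of $s$ positions, drawn afresh for each tournament.

**Theorem 3.** *In the random subset model, $\mu^*=2n^2\ln n/(s\beta_s)^2$ is a threshold. If $s\to\infty$, then $\mu^*\sim2\pi n^2\ln n/s$.*

**Proof.** Given the subset, $w$ is a noise-free winner on it, and is independently uniform elsewhere. So $E[w_i]=s\beta_s/n$ and $E[w_iw_j]=0$, and Lemma 2 applies. □

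### 3.3. The deceptive oracle

This oracle reverses the outcome of each comparison with probability $l$. The result in [8] requires $l<1/7$.

**Theorem 4.** *For $l<1/2$, there is a threshold $\mu^*\sim2\pi n\ln n/(1-2l)^2$.*

**Proof.** The true loser is distributed as the negation of the true winner. Hence $E[w_i]=(1-2l)\beta_n$ and $E[w_iw_j]=0$, and Lemma 2 applies. □

## 4. The optimal runtime under prior noise

We now allow arbitrary algorithms. An algorithm is *one-shot* if it chooses all its strings before any is evaluated. Throughout this section $n$ is sufficiently large, and
$$\varepsilon=1-p,\qquad a=\varepsilon\ln n,\qquad b=\ln\min\{n,1/q\},\qquad \Lambda=\ln_+\min\{n,1/a\}.$$

**Theorem 5.** *Fix $q_0<1/2$. Uniformly over $0\le p\le1$ and $0\le q\le q_0$,*
$$T(n,p,q)=\Theta\left(\frac n{a+b}+qn\Lambda\right).$$
*The upper bound is attained by a one-shot algorithm with unrestricted computation time, and also by an adaptive polynomial-time algorithm.*

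**Theorem 6.** *Fix $p,q,c\in(0,1)$, and let $m^*=2n/((1-p)\log_2n)$. A one-shot algorithm with unrestricted computation time finds the target with probability $1-o(1)$ from $\lceil(1+c)m^*\rceil$ uniform random strings. Every algorithm using at most $(1-c)m^*$ evaluations succeeds with probability $o(1)$ on some target.*

Our lower bounds count a run as successful even if the target is only evaluated, and not output. The upper bounds can be combined with restarts. Theorem 5 therefore also gives the optimal expected number of evaluations until the target is first sampled.

Table 1 shows some special cases. For $q\le q_0$, the Voting algorithm needs $\Theta(n\ln n)$ evaluations by Theorem 1. It is thus optimal up to a constant factor exactly when $q=\Omega(1)$ and $1-p\le n^{-\Omega(1)}$.

**Table 1.** Special cases of Theorem 5. In every row $q\le q_0$.

| $1-p$ | $q$ | Optimal runtime |
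|---|---|---|
| $\Omega(1)$ | any | $\Theta(n/\ln n)$ |
| $1/\ln n$ | $\Omega(1)$ | $\Theta(n)$ |
| $1/\ln^2n$ | $\Omega(1)$ | $\Theta(n\ln\ln n)$ |
| $\le n^{-\Omega(1)}$ | $\Omega(1)$ | $\Theta(n\ln n)$ |
| $0$ | $1/\ln n$ | $\Theta(n)$ |
| $0$ | $1/\ln^2n$ | $\Theta(n/\ln\ln n)$ |
| any | $\le n^{-\Omega(1)}$ | $\Theta(n/\ln n)$ |

### 4.1. Predicting the oracle

In Sections 4.1 and 4.2 we assume $q\le1/2$. Draw a uniform $k$-element set $K$ of positions, and let $z_i=1$ exactly when $i\in K$. Write $L=\ln(n/k)$. We bound the success probability averaged over $K$, so we may assume that the algorithm is deterministic and makes exactly $m$ evaluations.

We give the algorithm a more generous oracle. If evaluation $t$ is mutated, the oracle puts each position into a set $R_t$ independently with probability $2q$, and replaces the bits in $R_t$ by uniform random signs. This flips each bit with probability $q$, as required. If the evaluation is unmutated, then $R_t=\emptyset$.

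Along with its answer, the oracle discloses $\sigma_t$, consisting of $R_t$ and whether mutation occurred. Note that $\sigma_t$ is independent of $K$ and of all earlier observations.

Let $N_t=|R_t|$, and let $v_t$ be the submitted string with its entries in $R_t$ set to zero. Up to a known shift, the answer is
$$W_t=\sum_{i\in K}v_{t,i}+\xi_t .$$
Given $K$, the past and $\sigma_t$, the variable $\xi_t+N_t/2$ is $\mathrm{Bin}(N_t,1/2)$. In particular, $\xi_t$ has conditional mean zero and $E[\xi_t^2]\le qn/2$. Write $\tau_t=(\sigma_1,W_1,\dots,\sigma_t,W_t)$ for the transcript.

**Lemma 3.** *For every algorithm and every $\eta\in(0,1]$, there are predictions $\hat W_t$, determined by $(\tau_{t-1},\sigma_t)$, such that the errors $D_t=\sum_{i\in K}v_{t,i}-\hat W_t$ satisfy*
$$\sum_{t=1}^mE[D_t^2]\le\frac{2k^2L}{\eta}+\frac{\eta mqn}{2}.$$

**Proof.** We use the exponentiated gradient update [15]. Let $\pi_1$ be the uniform distribution on the positions, and set
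$$\hat W_t=k\langle\pi_t,v_t\rangle,\qquad G_t=W_t-\hat W_t=D_t+\xi_t,\qquad \pi_{t+1}(i)\propto\pi_t(i)\,e^{\eta G_tv_{t,i}/k}.$$
Consider the potential
$$\Phi_t=\frac1k\sum_{i\in K}\ln\frac1{k\pi_t(i)}.$$
This is a relative entropy, so $\Phi_t\ge0$, and $\Phi_1=L$.

Since $|v_{t,i}|\le1$, Hoeffding's lemma gives $\ln\sum_i\pi_t(i)e^{\lambda v_{t,i}}\le\lambda\langle\pi_t,v_t\rangle+\lambda^2/2$ for every real $\lambda$. Taking $\lambda=\eta G_t/k$ yields
$$k^2(\Phi_{t+1}-\Phi_t)\le-\eta G_tD_t+\tfrac12\eta^2G_t^2 .$$
Now $E[D_t\xi_t]=0$ and $\eta\le1$, so the right-hand side has expectation at most $-\frac\eta2E[D_t^2]+\eta^2qn/4$. Summing over $t$ proves the claim. □

### 4.2. Lower bounds

A dense target gives the first term of Theorem 5 and the constant in Theorem 6.

**Lemma 4.** *Let $q\le1/2$, and use the generous oracle with $k=\lfloor n/2\rfloor$.*

1. *There is an absolute constant $\gamma>0$ such that, if $m\le\gamma n/(a+b)$, the success probability is at most $1/2$.*
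2. *If $p,q,c\in(0,1)$ are constant and $m\le(1-c)m^*$, the success probability is $o(1)$.*

**Proof.** We use a standard change of measure (compare [17]). Apply Lemma 3 with $\eta=1$. On the lattice $\mathbb Z+N_t/2$, which contains $W_t$, define
$$Q_t(u)=\frac1{5\sqrt n\,\big(1+(u-\hat W_t)^2/n\big)}.$$
The total mass of $Q_t$ is at most $(1+\pi\sqrt n)/(5\sqrt n)\le1$. Hence $Q(\tau_m)=\prod_t\Pr(\sigma_t)Q_t(W_t)$ has total mass at most one over all transcripts.

Every point probability of $\mathrm{Bin}(N,1/2)$ is at most $(N+1)^{-1/2}$. So for every $K$ we have $\Pr(\tau_m\mid K)\le e^{Z_1+Z_2}Q(\tau_m)$, where
$$Z_1=\frac12\sum_t\ln\frac{n+1}{N_t+1},\qquad Z_2=\sum_t\ln\left(5+\frac{5G_t^2}{n}\right)$$
are non-negative functions of the transcript.

Each transcript is successful for at most $m+1$ targets, and $\binom nk\ge2^n/(n+1)$. Put $\zeta=n\ln2-4\ln n$. Summing over the transcripts with $Z_1+Z_2\le\zeta$ gives
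$$\Pr(\text{success})\le\Pr(Z_1+Z_2>\zeta)+(m+1)(n+1)2^{-n}e^{\zeta}.\tag{1}$$
In both parts $m=O(n)$, so the last term is $o(1)$.

For a mutated evaluation, $N_t$ is $\mathrm{Bin}(n,2q)$, and so
$$E\left[\frac{n+1}{N_t+1}\right]\le\min\left\{n+1,\frac1{2q}\right\}.$$
By Jensen's inequality, such an evaluation contributes at most $b$ to $Z_1$ in expectation. An unmutated evaluation contributes $\frac12\ln(n+1)$. Lemma 3 also gives $\sum_tE[G_t^2]\le n^2+mn$. Using Jensen's inequality again,
$$E[Z_1]\le m(a+b),\qquad E[Z_2]\le m\ln(10+5n/m).$$

For part 1, $b\ge\ln2$ implies $m\le2\gamma n$. Thus $E[Z_1+Z_2]\le n/4$ if $\gamma$ is small enough. Markov's inequality and (1) give the claim.

For part 2, take $m=\lfloor(1-c)m^*\rfloor$. With probability $1-o(1)$ there are $(\varepsilon+o(1))m$ unmutated evaluations, and they contribute $(1-c+o(1))n\ln2$ to $Z_1$. The rest of $Z_1+Z_2$ is non-negative with expectation $O(m\ln\ln n)=o(n)$. Hence $\Pr(Z_1+Z_2>\zeta)=o(1)$. □

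For the second term we choose a sparse target, with just too much entropy for the unmutated evaluations to reveal. We use three known facts, with entropies in nats.

- A variable on a translate of $\mathbb Z$ with variance $V$ has entropy at most $\frac12\ln(2\pi e(V+1/12))$ [18].
- The entropy of $\mathrm{Bin}(N,1/2)$ is $\frac12\ln(\pi eN/2)+O(1/N)$ [19].
- If $K$ is uniform on $M$ values, a list of at most $\ell<M$ values computed from $\tau$ contains $K$ with probability at most $(I(K;\tau)+\ln2)/\ln(M/\ell)$. This is Fano's inequality for lists [18].

**Lemma 5.** *Suppose $1/\ln^2n\le q\le1/2$ and $a\le1/200$. For a suitable $k$, every algorithm with $m\le qn\Lambda/2000$ has success probability at most $1/2$.*

**Proof.** Set
$$\theta=\max\{a,n^{-1/2}\}\le\frac1{200},\qquad k=\lceil\theta qn\rceil,\qquad\eta=\frac{100k}{qn}.$$
Then $k\ge\sqrt n/\ln^2n$ and $k\le2\theta qn\le\theta n$. It follows that $\eta\le1$ and $L\ge\ln(1/\theta)\ge\Lambda/2$. In particular, $m\le qnL/1000$.

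By the chain rule and the independence of $\sigma_t$,
$$I(K;\tau_m)=\sum_tI(K;W_t\mid\tau_{t-1},\sigma_t).$$
We bound each term by conditioning on the value of $(\tau_{t-1},\sigma_t)$.

**Case $N_t<qn$.** By Chernoff's bound, this has probability at most $\varepsilon+e^{-qn/4}$. The answer takes at most $n+1$ values. So the total contribution of this case is at most
$$m(\varepsilon+e^{-qn/4})\ln(n+1)\le3\theta m\le0.003\,kL.$$

**Case $N_t\ge qn$.** Let $V_t=E[D_t^2\mid\tau_{t-1},\sigma_t]$. The conditional variance of $W_t$ is at most $V_t+N_t/4$. Given $K$ as well, $W_t$ has the entropy of $\mathrm{Bin}(N_t,1/2)$. The conditional information is therefore at most
$$\frac12\ln\frac{V_t+N_t/4+1/12}{N_t/4}+O\left(\frac1{N_t}\right)\le\frac{2V_t+O(1)}{qn}.$$
By Lemma 3, the total contribution of this case is at most
$$\frac{4k^2L}{\eta qn}+\eta m+O\left(\frac m{qn}\right)\le0.04\,kL+0.1\,kL+O(L).$$

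Together, the two cases give $I(K;\tau_m)\le0.15\,kL$. On the other hand, $\ln\binom nk\ge kL$ and $\ln(m+1)=o(kL)$. Fano's inequality with $\ell=m+1$ bounds the success probability by $0.15+o(1)$. □

### 4.3. Getting close to the target

We use the following result of Lindström [2]. For every $B\ge1$ there is a $0/1$ matrix with $B$ columns and $O(B/\ln(B+1))$ rows, such that every $0/1$ vector is determined by its product with the matrix. Both construction and recovery take polynomial time. Replacing the zeros by $-1$ and adding a row of ones gives a $\pm1$ matrix $A$ with the same properties for $\pm1$ vectors.

**Lemma 6.** *Let $q\le q_0$, $\bar q=\max\{q,n^{-1/2}\}$ and $1/n\le\theta\le1$. There is a one-shot polynomial-time algorithm that uses*
$$O\big(n/b+\bar qn\ln(e/\theta)\big)$$
*evaluations and, with probability at least $0.8$, returns a string with fewer than $\theta n$ wrong bits.*

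**Proof.** Let $r=1-2pq\ge1-2q_0$. For an observed value $F$ of a string $x$, put $Y=(2F-n)/r$. Then
$$E[Y\mid x]=\langle x,z\rangle,\qquad r^2\operatorname{Var}(Y\mid x)=4pq(1-q)n+4p(1-p)q^2\langle x,z\rangle^2\le4qn+q^2\langle x,z\rangle^2.\tag{2}$$

**Step 1: a first estimate.** We use the design of [13, Section III-A], with a block size suited to our noise. Let $B=\lfloor\bar q^{-1/3}\rfloor$, and let $H$ be a Hadamard matrix whose order $N$ is the least power of two with $N\ge n/B$. Divide the positions into $N$ blocks of size at most $B$, some possibly empty. For short blocks, use only the first columns of $A$.

Let $S_{gj}$ be the inner product of row $j$ of $A$ with block $g$ of $z$. For each $h$ and $j$, evaluate the string $x^{hj}$ whose block $g$ is $H_{hg}$ times row $j$ of $A$. Then $\langle x^{hj},z\rangle=\sum_gH_{hg}S_{gj}$, so
$$\hat S_{gj}=\frac1N\sum_hH_{hg}Y^{hj}$$
is an unbiased estimate of $S_{gj}$. By orthogonality,
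$$\sum_h\langle x^{hj},z\rangle^2=N\sum_gS_{gj}^2\le NBn.$$
As $qB\le1$, (2) gives $\operatorname{Var}\hat S_{gj}\le5\bar qn/(r^2N)=O(\bar qB)$.

Perform the experiment three times, and round the median of the three estimates to the nearest integer. By Chebyshev's inequality, the result differs from $S_{gj}$ with probability $O(\bar q^2B^2)$. Decode each block from these integers, arbitrarily if they are inconsistent. Since $A$ has $O(B)$ rows, a block is wrong with probability $O(\bar q^2B^3)=O(\bar q)$.

By Markov's inequality, with probability at least $0.9$ we obtain a string $u$ with at most $C\bar qn$ wrong bits, where $C$ depends only on $q_0$. Since $\ln(B+1)\ge b/6$, this step uses $O(n/b)$ evaluations.

**Step 2: voting on residuals.** Fix such a string $u$. For a fresh uniform string $x$, let $U=Y-\langle x,u\rangle$. By (2),
$$E[Ux_i]=z_i-u_i,\qquad E[U^2]\le4C\bar qn+5qn/r^2=O(\bar qn).$$
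Average $Ux_i$ over $O(\bar qn)$ samples, add $u_i$, and take the sign. With a suitable constant, Chebyshev's inequality shows that this *ballot* equals $z_i$ with probability at least $3/4$. The same samples serve every position.

Now take a bit-wise majority of $J$ independent ballots, where $J$ is the least odd integer with $J\ge8\ln(10/\theta)$. By Hoeffding's inequality, each bit is wrong with probability at most $e^{-J/8}\le\theta/10$. With probability at least $0.9$, fewer than $\theta n$ bits are wrong.

The strings evaluated in Step 2 do not depend on $u$, so both steps can share a single batch. □

### 4.4. Using the unmutated evaluations

The answer to a mutated evaluation is a sum of two independent binomial variables. One of them has at least $n/2$ trials, with parameter $q$ or $1-q$. So the answer takes any particular value with probability at most
$$\kappa=O\big((nq(1-q))^{-1/2}\big).$$

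The next algorithm votes on whole strings instead of bits.

**Algorithm 2:** Plurality voting over a set of candidates.

```
repeat m times
    Draw a uniform random string x and observe its value F;
    Give one vote to each candidate that agrees with x in exactly F positions;
end
Return a candidate with the most votes;
```

Every unmutated sample votes for the target. It votes for a candidate at distance $k\ge1$ from the target exactly when a sum of $k$ uniform signs is zero. Thus each sample independently votes for that candidate with probability at most
$$\varepsilon\min\{1/2,k^{-1/2}\}+\kappa.\tag{3}$$

We also need Bshouty's coin weighing algorithm [16]. It adaptively finds an unknown set $\mathcal E\subseteq\{1,\dots,n\}$ of known size $k\ge1$ in polynomial time, using $O(k\ln(en/k)/\ln(k+1))$ exact queries of the form $|S\cap\mathcal E|$.

**Lemma 7.** *Suppose $n^{-1/2}\le q\le1/2$, $\varepsilon\ge n^{-1/10}$ and $n^{-1/5}\le\theta\le1$. Given a string $u$ within distance $\theta n$ of the target, we can find the target with probability $1-o(1)$ from $O(\sqrt\theta\,n/a)$ evaluations. This can be done (i) with uniform random strings, or (ii) adaptively in polynomial time.*

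**Proof.** Here $\kappa=O(n^{-1/4})=o(\varepsilon)$. Also $\theta\ln(e/\theta)=O(\sqrt\theta)$.

(i) Run Algorithm 2 with $m=\lceil20\theta n\ln(e/\theta)/a\rceil$, taking as candidates the strings within distance $\theta n$ of $u$. There are at most $(e/\theta)^{\theta n}$ of them. We have $\varepsilon m\ge n^{4/5}/\ln n$, so the target receives at least $3\varepsilon m/4$ votes with probability $1-o(1)$.

At most $(n+1)^{\sqrt n}=e^{o(\varepsilon m)}$ other candidates lie within distance $\sqrt n$ of the target. By (3) and Chernoff's bound, each of them reaches $3\varepsilon m/4$ votes with probability $e^{-\Omega(\varepsilon m)}$.

Any remaining candidate receives each vote with probability $O(n^{-1/4})$. Using $\binom mj\le(em/j)^j$, it reaches $3\varepsilon m/4$ votes with probability at most
$$\big(O(n^{-1/4}/\varepsilon)\big)^{3\varepsilon m/4}\le\big(O(n^{-3/20})\big)^{3\varepsilon m/4}\le n^{-\varepsilon m/10}\le(e/\theta)^{-2\theta n}.$$
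A union bound over both groups proves (i).

(ii) Let $\mathcal E$ be the set of wrong bits of $u$. The exact value $f(u)$ gives $|\mathcal E|$, and flipping the bits in $S$ changes that value by $2|S\cap\mathcal E|-|S|$. So Bshouty's algorithm needs at most
$$m_1=O\big(\theta n\ln(e/\theta)/\ln n\big)$$
exact values. To see this, treat $|\mathcal E|\le\sqrt n$ and $|\mathcal E|>\sqrt n$ separately. We take $m_1$ to be of exactly this order, so $m_1\to\infty$.

To obtain an exact value, evaluate the string repeatedly until some answer has appeared 18 times. Among the first $\lceil n^{1/8}\rceil$ repetitions, at least 18 are unmutated, except with probability $e^{-\Omega(n^{1/40})}$. The probability that 18 mutated ones among them agree is at most
$$\lceil n^{1/8}\rceil^{18}\kappa^{17}=O(n^{-2}).$$
As $m_1=O(n)$, all the values obtained are correct with probability $1-o(1)$.

Each value uses at most 18 unmutated evaluations. By Chernoff's bound, a budget of $36m_1/\varepsilon$ evaluations suffices with probability $1-o(1)$. We stop if this budget is exhausted. □

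### 4.5. Proofs of the two theorems

**Proof of Theorem 5.** For the lower bound, Lemma 4 gives $T=\Omega(n/(a+b))$. Lemma 5 gives $T=\Omega(qn\Lambda)$ unless $q<1/\ln^2n$ or $a>1/200$. In those cases the second term is already dominated by the first:

- If $q<1/\ln^2n$, then $qn\Lambda\le n/\ln n\le2n/(a+b)$.
- If $a\ge1$, then $\Lambda=0$.
- If $1/200<a<1$ and $q>0$, then $\Lambda\le\ln200$ and $q(a+b)\le q(1+\ln(1/q))\le1$.

For the upper bound we distinguish four cases.

**Case A: $q<n^{-1/2}$.** Lemma 6 with $\theta=1/n$ finds the target. Since $b\ge\frac12\ln n$, the cost is $O(n/\ln n)=O(n/(a+b))$.

**Case B: $q\ge n^{-1/2}$ and $\varepsilon<n^{-1/10}$.** Use Lemma 6 with $\theta=1/n$ again. Now $a\le b$ and $\Lambda=\Theta(\ln n)$, so the cost $O(n/b+qn\ln n)$ has the required order.

**Case C: $q\ge n^{-1/2}$, $\varepsilon\ge n^{-1/10}$ and $a\ge b$.** Use Lemma 7 with $\theta=1$ and any $u$. The cost is $O(n/a)=O(n/(a+b))$.

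**Case D: $q\ge n^{-1/2}$, $\varepsilon\ge n^{-1/10}$ and $a<b$.** Put $\theta=(a/b)^2$, which is at least $\varepsilon^2\ge n^{-1/5}$. Apply Lemma 6 and then Lemma 7. The second stage costs $O(\sqrt\theta\,n/a)=O(n/b)$. For the first stage, $q=e^{-b}$ and
$$\ln(e/\theta)=1+2\ln b+2\ln(1/a)\le1+2b+2\Lambda.$$
Since $e^{-b}(1+2b)=O(1/b)$, the total cost is $O(n/b+qn\Lambda)$.

In every case the success probability is at least $0.8-o(1)$. Using Lemma 7(i) makes the whole algorithm one-shot, since its strings do not depend on $u$. Using Lemma 7(ii) makes it run in polynomial time. □

**Proof of Theorem 6.** For $q\le1/2$, the lower bound is Lemma 4(2). For $q>1/2$, take the generous oracle with rate $1-q$ and replace each mutated answer $F$ by $n-F$. This simulates rate $q$, so the same bound applies.

For the upper bound, run Algorithm 2 with $m=\lceil(1+c)m^*\rceil$ and all $2^n$ strings as candidates. Fix $\alpha\in(3/4,1)$ with $\alpha(1+c)>1$. The target receives at least $\alpha\varepsilon m$ votes with probability $1-e^{-\Omega(m)}$. Here $\kappa=O(n^{-1/2})$.

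There are $e^{O(n/\ln^2n)}=e^{o(m)}$ other candidates within distance $n/\ln^3n$ of the target. By (3) and Hoeffding's inequality, each reaches $\alpha\varepsilon m$ votes with probability $e^{-\Omega(m)}$.

Any more distant candidate receives each vote with probability at most $n^{-1/2+o(1)}$. It therefore reaches $\alpha\varepsilon m$ votes with probability at most
$$2^m\,n^{-(1/2-o(1))\alpha\varepsilon m}=2^{-(\alpha(1+c)-o(1))n}.$$
A union bound over both groups completes the proof. □

## 5. Conclusions

For flip rates up to any constant below $1/2$, we have determined the complexity of OneMax with prior noise to within a constant factor. In this range, adaptivity gains at most a constant factor over a single batch of evaluations. The Voting algorithm is optimal there precisely when the flip rate is bounded away from zero and unmutated evaluations are polynomially rare. When a constant fraction of the evaluations is unmutated, a factor of order $\ln^2n$ can be saved.

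Several questions remain. Theorem 5 does not cover $q$ tending to $1/2$. We have not given an optimal algorithm that is both one-shot and polynomial-time in Cases C and D. For partial evaluation and the deceptive oracle, our lower bounds concern only the Voting algorithm.

## References

[1] P. Erdős, A. Rényi, On two problems of information theory, Magyar Tud. Akad. Mat. Kutató Int. Közl. 8 (1963) 229–243.

[2] B. Lindström, On a combinatorial problem in number theory, Can. Math. Bull. 8 (1965) 477–490.

[3] S. Droste, Analysis of the (1+1) EA for a noisy OneMax, in: Genetic and Evolutionary Computation Conference, 2004, pp. 1088–1099.

[4] C. Gießen, T. Kötzing, Robustness of populations in stochastic environments, Algorithmica 75 (2016) 462–489.

[5] D. Antipov, B. Doerr, A. Ivanova, Already moderate population sizes provably yield strong robustness to noise, in: Genetic and Evolutionary Computation Conference, 2024, arXiv:2404.02090.

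[6] P.K. Lehre, X. Qin, More precise runtime analyses of non-elitist evolutionary algorithms in uncertain environments, Algorithmica, doi:10.1007/s00453-022-01044-5.

[7] J.E. Rowe, Aishwaryaprajna, The benefits and limitations of voting mechanisms in evolutionary optimisation, in: Foundations of Genetic Algorithms, 2019, pp. 34–42.

[8] Aishwaryaprajna, J.E. Rowe, The Voting algorithm is robust to various noise models, Theor. Comput. Sci. 957 (2023) 113844.

[9] M. Hahn-Klimroth, D. Kaaser, Distributed reconstruction of noisy pooled data, arXiv:2204.07491, 2022.

[10] T. Li, N. Sangwan, X. Li, A. Mazumdar, The noisy quantitative group testing problem, arXiv:2601.11797, 2026.

[11] N.H. Bshouty, On the coin weighing problem with the presence of noise, in: APPROX/RANDOM, 2012.

[12] N.H. Bshouty, H. Mazzawi, Algorithms for the coin weighing problems with the presence of noise, ECCC Report TR11-124, 2011.

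[13] Y.-H. Li, I.-H. Wang, Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements, arXiv:2101.12653, 2021.

[14] E. Arias-Castro, E.J. Candès, M.A. Davenport, On the fundamental limits of adaptive sensing, IEEE Trans. Inf. Theory 59 (2013) 472–481.

[15] J. Kivinen, M.K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, Inf. Comput. 132 (1997) 1–63.

[16] N.H. Bshouty, Optimal algorithms for the coin weighing problem with a spring scale, in: Conference on Learning Theory, 2009.

[17] S. Verdú, T.S. Han, A general formula for channel capacity, IEEE Trans. Inf. Theory 40 (1994) 1147–1157.

[18] T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[19] P. Jacquet, W. Szpankowski, Entropy computations via analytic depoissonization, IEEE Trans. Inf. Theory 45 (1999) 1072–1081.
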